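# When Does Symmetry Identify Causal Effects? A Dichotomy for Geometric Causal Models on Lattices and Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric causal models (GCMs) replace independence across units with symmetry of the causal mechanisms. Their identification theory is known at two extremes. If the symmetry only rearranges units, do-calculus is complete. If it is the infinite orthogonal group, the model must be linear and Gaussian, and further effects are identified. We study the groups in between, for lattice and sequence data with local symmetries, finite interference and positivity, allowing variables any finite number of channels.

For groups of orthogonal matrices we give an exact criterion, which is nonparametric apart from a moment condition. If the group keeps the support of some nonzero vector bounded in size, do-calculus is complete. Otherwise every GCM is linear and Gaussian, and do-calculus is incomplete.

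For arbitrary nonlinear symmetries we impose equivariance on the stochastic mechanisms. We prove that do-calculus is complete unless every model with conditionally independent exponential family entries and finite moments is linear and Gaussian in suitable features. The proofs show that a non-Gaussian mechanism forces the group to permute a set of local features, and that any such set supports counterexamples to identification.

## 1 Introduction

Many scientific symmetries change the values of a variable along with its positions. Rotating a map turns the wind vectors drawn on it. Reading the other strand of DNA exchanges each base with its complement. A lossless filter blends the signals at neighboring locations. A scientist who knows such a symmetry would like to know whether it helps with hidden confounding.

Weinstein and Blei (2026) introduced geometric causal models to reason about symmetric mechanisms, and they answered this question in two cases. Their Proposition 4 shows that *index transforms*, which only rearrange units, identify nothing beyond do-calculus. Their Proposition 5 shows that the infinite orthogonal group identifies the effect in an instrumental variable graph, because it makes the model linear and Gaussian. Other groups were left open. One might hope that they yield a range of new nonlinear identification strategies.

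We show that, on lattices and sequences with finite interference and positivity, the two known cases are the general pattern. Our results concern local symmetries, and variables that may consist of several copies, or *channels*, of a state space.

1. For every group of local orthogonal matrices, we determine whether do-calculus is complete among models with finite moments (Theorem 1). It is complete exactly when the group fails to spread some vector over arbitrarily many sites. When the group spreads every vector, all mechanisms are linear and Gaussian.
2. For nonlinear symmetries of stochastic mechanisms, a single model with conditionally independent exponential family entries and finite moments makes do-calculus complete, unless that model is linear and Gaussian in suitable features (Theorem 2). On finite alphabets, any such model with a nonconstant mechanism suffices (Corollary 1).

The main step recovers an index set from the group. A non-Gaussian mechanism forces the group to permute a family of local features, even if its elements mix the original coordinates. We then use these features to build pairs of models that agree on observations and disagree on interventions.

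### 1.1 Related work

**Identification and symmetry.** Completeness of do-calculus for i.i.d. models is due to Shpitser and Pearl (2006) and Huang and Valtorta (2006), building on Tian and Pearl (2002). Our counterexamples adapt their parity construction to noisy, overlapping features. The closest work is Weinstein and Blei (2026). Rabel and Runge (2026) develop identification for mechanisms that repeat under group actions on an index set. Akbar et al. (2026) use known invariances of a causal function to tighten partial identification bounds. These works do not classify the groups that enlarge the set of identified effects.

**Characterizations of the Gaussian.** Freedman (1962) showed that rotatable sequences are scale mixtures of i.i.d. Gaussians. The Darmois–Skitovich theorem derives Gaussianity from independent linear forms in independent variables (Kagan, Linnik and Rao, 1973). Using higher cumulants to single out non-Gaussian directions is a standard idea in independent component analysis (Comon, 1994). We work with dependent fields, and the group may be abelian.

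**Rigidity of symmetry.** Wood and Shawe-Taylor (1996) and Pacini et al. (2024) show that pointwise nonlinearities in equivariant networks require monomial representations. We treat general mechanisms of finite range, and the permuted features have to be constructed. Our dichotomy is analogous to the theorem of Coleman and Mandula (1967), which restricts the symmetries of an interacting field theory to spacetime and internal ones. We use no result from that theory.

## 2 A first look at the dichotomy

Write $\leftrightarrow$ for a hidden common cause, and consider the graph

$$\mathbf a\to\mathbf y^1,\qquad \mathbf a\leftrightarrow\mathbf y^2,\qquad \mathbf y^1\leftrightarrow\mathbf y^2. \tag{1}$$

Do-calculus does not identify the joint effect of $\mathbf a$ on $(\mathbf y^1,\mathbf y^2)$. A linear model does: regress $\mathbf y^1$ on $\mathbf a$, then replace the fitted contribution of $\mathbf a$ with that of the intervention. Theorem 1 tells us which orthogonal symmetries justify this procedure.

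*Vector fields and genomes.* Let lattice rotations act on a vector field, or let reverse complementation act on vectors indexed by the four bases. A vector supported at one site remains supported at one site. So do-calculus is complete, and the effect in (1) is not identified.

*Sequences.* Let the group contain the permutations of a scalar sequence and one finite orthogonal matrix that is not a signed permutation. This group spreads every vector. So it forces linear Gaussian mechanisms, as the full orthogonal group does.

*A filter.* Take fields on $\mathbb Z$ with values in $\mathbb R^2$. Let $\phi$ rotate each entry by $45^\circ$ and then shift the first coordinate by one site. Together with translations, $\phi$ generates an abelian group. This group permits interference, since it commutes with all scalar convolutions. It also spreads every vector, so the effect in (1) is identified.

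Appendix A.6 checks the last two examples. Section 3 defines the models, Section 4 states the results, and Appendix A proves them.

## 3 Background: Local Symmetries and Models

The domain is $\Omega=\mathbb Z^d$ with the maximum norm. The group $\mathbb G$ contains $\mathbb Z^d$ as a subgroup.

**Definition 1 (State space).** A *state space* is a Polish space $\mathcal X$ with an action of $\mathbb G$ on $\mathcal X^\Omega$ by homeomorphisms. The subgroup $\mathbb Z^d$ acts by translations. Every $\phi\in\mathbb G$ is *local*: each entry of $\phi(\mathbf x)$ depends on finitely many entries of $\mathbf x$, and each entry of $\mathbf x$ affects finitely many entries of $\phi(\mathbf x)$.

We place no uniform bound on these ranges. A product of state spaces is a state space, and we say that $\mathcal X^k$ has $k$ *channels*. A random field is *$r$-dependent* if its restrictions to sets more than $r$ apart are independent.

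**Definition 2 (Model).** A *model* has a finite directed acyclic graph whose hidden vertices are roots. The hidden variables are independent i.i.d. fields with invariant laws, on any state spaces. Each observed variable $\mathbf x^v$ is drawn from a kernel $K^v(\cdot\mid\mathbf x)$ given its parents $\mathbf x$. The kernel has three properties.

- *Equivariance.* $\phi$ maps $K^v(\cdot\mid\mathbf x)$ to $K^v(\cdot\mid\phi(\mathbf x))$.
- *Finite interference.* For some $r$, every $K^v(\cdot\mid\mathbf x)$ is $r$-dependent, and its marginal on a set $B$ depends only on the entries of $\mathbf x$ within distance $r$ of $B$.
- *Positivity.* Its finite marginals are equivalent to those of a fixed i.i.d. law with full support. On $\mathbb R^m$ we take this law to be Gaussian.

The model is *structural* if each kernel is the law of $\mathrm f^v(\mathbf x,\boldsymbol\epsilon^v)$, for an equivariant function $\mathrm f^v$ of finite range and invariant i.i.d. noise $\boldsymbol\epsilon^v$.

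Structural models correspond to the geometric structural causal models of Weinstein and Blei. Their Proposition 1 shows that such equations give equivariant kernels. Hidden variables with one child can represent autocorrelated noise.

Sequence data fit this setting. Permutation equivariance and finite interference force mechanisms to act separately on each unit. We can therefore relabel the units by $\mathbb Z$ and add the shift to the group without losing any model.

**Identification.** An effect $\mathrm p(\mathbf y;\mathrm{do}(\mathbf a_\star))$ is *identified* in a class of models if any two members with the given graph and the same observational law have the same effect. Each finite marginal of the effect depends on finitely many entries of $\mathbf a_\star$, and we ignore null sets of those entries. Do-calculus is *complete* for the class if, in every graph, it identifies every effect that is identified in the class.

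**Features.** Fix an invariant i.i.d. law $\mu$ on $\mathcal X^\Omega$. A *feature* is a centered function of finitely many entries, with finite moments of all orders. We write $\langle f,g\rangle=\mu(fg)$ and $\phi f=f\circ\phi^{-1}$. The *support* of $f$ is the set of sites on which it depends.

**Definition 3 (Confinement).** A nonzero feature $f$, or a nonzero finitely supported vector $f$, is *confined* if

$$\sup_{\phi\in\mathbb G}|\operatorname{supp}\phi f|<\infty .$$

## 4 Theory

### 4.1 Orthogonal symmetries

Suppose that $\mathbb G$ acts on $(\mathbb R^m)^\Omega$ by local orthogonal matrices. The standard Gaussian field is then invariant.

**Assumption 1 (Moments).** Each $K^v(\cdot\mid\mathbf x)$ has finite moments of all orders. So does its output when the observed parents are replaced by independent standard Gaussian fields and the hidden parents keep their laws.

**Theorem 1 (Orthogonal symmetries).** *Consider all models, as in Definition 2, that satisfy Assumption 1 and whose observed variables have finitely many channels of type $\mathbb R^m$.*

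*(a) If some vector is confined, do-calculus is complete for this class. Eight channels per variable suffice to witness every failure of identification.*

*(b) If no vector is confined, every model in the class satisfies*

$$\mathbf x^v=c^v+\sum_{p\ \text{observed parent of}\ v}\beta^{vp}*\mathbf x^p+\boldsymbol\eta^v \tag{2}$$

*in law, both observationally and under almost every intervention. The $\beta^{vp}$ are finitely supported matrix filters. The fields $\boldsymbol\eta^v$ are jointly Gaussian, and two of them are independent if their variables share no hidden parent. The effect in (1) is identified, so do-calculus is incomplete.*

*Both statements also hold for the subclass of structural models.*

The proof is in Appendix A.4. The criterion depends only on the matrices, and the mechanisms are otherwise arbitrary.

### 4.2 Nonlinear symmetries

We now allow any state spaces. Given a law $\nu$ and a statistic $T:\mathcal X\to\mathbb R^m$, write $\nu_\lambda(dy)\propto e^{\lambda\cdot T(y)}\nu(dy)$. Let $\Theta$ be the interior of the set where the normalizing constant is finite.

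**Definition 4 (Regular model).** A model is *regular* if each observed variable has a law $\nu$ with full support and a continuous statistic $T$ such that

$$K^v(\cdot\mid\mathbf x)=\bigotimes_{\omega\in\Omega}\nu_{\theta_\omega(\mathbf x)} .$$

Here $\theta$ is a measurable, translation equivariant function of finite range with values in $\Theta$. It has finite moments of all orders when the parents are independent i.i.d. fields. In this condition, each observed parent has any fixed law $\nu_\lambda$, $\lambda\in\Theta$, from its own family, and the hidden parents keep their laws.

The function $\theta$ may be a deep network. On a finite alphabet, regularity holds whenever the entries are conditionally independent with probabilities bounded away from zero.

**Definition 5 (Linear Gaussian in features).** A model is *linear Gaussian in features* if each variable has an invariant i.i.d. law $\mu_v$ and an invariant vector space $L_v$ of features, jointly Gaussian under $\mu_v$, with the following properties. For each observed $v$ there are equivariant linear maps $\beta^{vp}:L_v\to L_p$ such that, for almost every value $\mathbf x$ of its parents:

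1. Under $K^v(\cdot\mid\mathbf x)$, the features $f\in L_v$ are jointly Gaussian. They have means $\sum_p(\beta^{vp}f)(\mathbf x^p)$ and the same covariances as under $\mu_v$.
2. The kernel depends on $\mathbf x$ only through the features in the spaces $L_p$. Each of its finite marginals is a marginal of $e^\ell\mu_v/\mu_v(e^\ell)$ for some $\ell\in L_v$.

The first condition gives linear Gaussian equations for the features. The second says that the features carry all causal influence.

**Theorem 2 (Nonlinear symmetries).** *Let $\mathfrak X$ be any family of state spaces closed under finite products. At least one of the following holds.*

*(a) Do-calculus is complete for the class of all models, as in Definition 2, with observed state spaces in $\mathfrak X$.*

*(b) Every regular model with observed state spaces in $\mathfrak X$ is linear Gaussian in features.*

The proof is in Appendix A.5. A Gaussian variable with finitely many values is constant, which gives the following.

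**Corollary 1 (Finite alphabets).** *Suppose the spaces in $\mathfrak X$ are finite, and some regular model on them has a mechanism that is not almost surely constant in its parents. Then do-calculus is complete for the class in Theorem 2(a).*

### 4.3 From non-Gaussianity to an index set

Three propositions underlie both theorems. Fix a state space $\mathcal X$ and an invariant i.i.d. law $\mu$.

**Proposition 1 (Non-Gaussian fields give confined features).** *Let $e_i$, for $i=(\omega,j)\in\Omega\times[m]$, be features supported within distance $r$ of $\omega$. For a random field $\xi=(\xi_i)$ and a feature $g$, define the finite sum*

$$\xi(g)=\sum_i\langle g,e_i\rangle\xi_i .$$

*Let $\mathcal P$ be a family of $r$-dependent fields with finite moments of all orders. Suppose that for every $\xi\in\mathcal P$ and $\phi\in\mathbb G$ there is $\xi'\in\mathcal P$ such that $(\xi'(\phi g))_g$ has the same law as $(\xi(g))_g$.*

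*If $(\xi(g))_g$ is not jointly Gaussian for some $\xi\in\mathcal P$, then there is a confined feature $f$ whose orbit lies in the span of the $e_i$, and $\xi(f)$ is not almost surely constant.*

Now assume that $\mu$ has full support. Let $T:\mathcal X\to\mathbb R^m$ be continuous and centered, with exponential moments near zero. Let $E$ be the space of *additive features*, the finite sums $\sum_\omega c_\omega\cdot T(x_\omega)$.

**Definition 6 (Effective index set).** An *effective index set* is a set $\Lambda$ on which $\mathbb G$ acts transitively, together with nonzero finite-dimensional spaces $U_t\subset E$, $t\in\Lambda$, such that $\phi U_t=U_{\phi t}$. The supports of the $U_t$ have bounded diameter, and each site lies in a bounded number of them.

On these features, the group acts by index transforms together with rotations inside each $U_t$.

**Proposition 2 (Confined features give an index set).** *If some confined feature has its orbit in $E$, then $\mathcal X$ has an effective index set.*

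**Proposition 3 (An index set gives completeness).** *Suppose $\mathcal X$ has an effective index set. Fix a graph and an effect that do-calculus does not identify. There are two models, with every observed state space equal to $\mathcal X^8$, that have the same observational law and different effects at every $\mathbf a_\star$.*

*If the action is orthogonal, $\mu$ is standard Gaussian and $T(x)=x$, both models can be chosen structural and satisfying Assumption 1.*

The proofs are in Appendices A.1–A.3.

### 4.4 Two restrictions that cannot be dropped

**Completeness can require several channels.** Take sequences with values in $\{\pm1\}$, under permutations and a global sign flip. Add $\mathbf y^1\to\mathbf y\leftarrow\mathbf y^2$ to (1). Do-calculus does not identify the effect of $\mathbf a$ on $\mathbf y$. But an odd function of two signs is linear, so $\mathbb E[y\mid y^1,y^2]=\alpha_1y^1+\alpha_2y^2$. Hence

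$$\mathbb E[y;\mathrm{do}(a)]=\alpha_1\mathbb E[y^1\mid a]+\alpha_2\mathbb E[y^2],$$

and the effect is identified when each variable has one channel.

**Theorem 2(a) cannot be restricted to structural models.** Take sequences with entries $(b,j)\in\mathbb Z\times(\mathbb R/\mathbb Z)$. Let the group be generated by permutations and the map $j_1\mapsto j_1+\alpha b_2$, with $\alpha$ irrational.

Write a structural mechanism at one unit as $(g,h)(b,j,e)$, where $e$ collects noise and hidden parents. Equivariance at the first unit gives

$$h(b_1,j_1+\alpha b_2,e_1')=h(b_1,j_1,e_1)+\alpha g(b_2,j_2,e_2),$$

where $e'$ is the transformed noise. Use the case $b_2=j_2=0$ to eliminate $e_1'$:

$$h(b_1,j_1+\alpha b_2,e_1)-h(b_1,j_1,e_1)=\alpha\{g(b_2,j_2,e_2)-g(0,0,e_2)\}.$$

The two sides share only the argument $b_2$, so they equal a function of $b_2$ alone. The left side shows that this function is additive. Thus $g(b,j,e)=Lb+g(0,0,e)$ for an integer matrix $L$.

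Given the parents, the output at the first unit must remain independent of the output at the second after the transformation. By positivity, the output $j$ is therefore uniform and independent of the output $b$. In graph (1), the conditional law of $\mathbf y^1$ given $\mathbf a$ now determines $L$, and so the effect, for any number of channels.

Yet adding discrete Gaussian noise to $b$ and uniform noise to $j$ gives a regular structural model that is not linear Gaussian in features. For nonlinear groups, equivariant equations can thus identify more than equivariant kernels.

## 5 Discussion

For local orthogonal symmetries on lattices and sequences, we determined when do-calculus is complete in GCMs with finite interference, positivity and finite moments. Every group for which it is incomplete forces linear Gaussian equations. For nonlinear symmetries we obtained a corresponding alternative for regular models. In these settings, assuming a symmetry strong enough to go beyond do-calculus commits the scientist to linearity and Gaussianity, which can be checked against data.

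**Limitations and assumptions.** First, we use the geometry of the lattice. In an array, one row variable influences infinitely many entries, and $y_{ij}=u_iv_j$ is a nonlinear mechanism that respects rotations of the rows and of the columns. Arrays and continuous domains need a different classification.

Second, Theorem 2 is weaker than Theorem 1. Its alternative (b) covers only regular models, the counterexamples in (a) need not be regular, and we do not prove that the two alternatives exclude each other.

Third, completeness concerns whole interventional distributions, uniformly over a class. Particular functionals or particular models may still be identified. Our counterexamples can have discontinuous densities.

**Outlook.** A group can confine some coordinates of a variable and spread others. Do-calculus is then complete, but effects on the spread coordinates may still be identified by linear methods. A natural next step is an algorithm that combines the two.

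## A Proofs

### A.1 Proof of Proposition 1

The idea is that the rank of a cumulant matrix is invariant under the group and controls the size of its support.

Gaussian laws are determined by their moments. So some joint cumulant $\kappa$ of order $n\ge3$ of the variables $\xi(g)$ is nonzero. Fix its first $n-2$ arguments $g_1,\dots,g_{n-2}$, and define

$$q_{ii'}=\kappa\big(\xi(g_1),\dots,\xi(g_{n-2}),\xi_i,\xi_{i'}\big),\qquad Qg=\sum_{i,i'}q_{ii'}\langle g,e_{i'}\rangle e_i .$$

A cumulant vanishes if its arguments split into two independent groups. So a cumulant of $n$ entries of $\xi$ vanishes unless their sites can be linked by steps of length at most $r$. By multilinearity, $q_{ii'}=0$ when the sites of $i$ and $i'$ are more than $nr$ apart. Since $n\ge3$, only finitely many $q_{ii'}$ are nonzero.

Thus $Q$ is a nonzero self-adjoint operator on $L^2(\mu)$ of finite rank $k$, and

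$$\langle g,Qg'\rangle=\kappa\big(\xi(g_1),\dots,\xi(g_{n-2}),\xi(g),\xi(g')\big). \tag{3}$$

Fix $\phi$, and build $Q'$ in the same way from $\xi'$ and $\phi g_1,\dots,\phi g_{n-2}$. By (3), $Q'=\phi Q\phi^{-1}$. So $Q'$ has rank $k$.

Let $B$ be the set of sites on which some function in the range of $Q'$ depends. Let $\Delta_\omega$ be the identity minus conditional expectation given all sites other than $\omega$. For $\omega\in B$ we have $\Delta_\omega Q'\ne0$. Taking adjoints gives $Q'\Delta_\omega\ne0$. Now

$$Q'\Delta_\omega g=\sum_{i,i'}q'_{ii'}\langle g,\Delta_\omega e_{i'}\rangle e_i .$$

Only indices $i'$ within distance $r$ of $\omega$ contribute. So the range of $Q'$ contains a nonzero feature supported within distance $\rho=(n+2)r$ of $\omega$.

Features with disjoint supports are orthogonal. Hence $B$ contains at most $k$ points that are pairwise more than $2\rho$ apart. It follows that $|B|\le k(4\rho+1)^d$, whatever $\phi$ is.

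Let $f$ be an eigenfunction of $Q$ with nonzero eigenvalue. Then $\phi f$ lies in the range of $Q'$. So $f$ is confined and its orbit lies in the span of the $e_i$. Since $\langle f,Qf\rangle\neq0$, (3) shows that $\xi(f)$ is not constant. $\square$

### A.2 Proof of Proposition 2

Let

$$C_n=\{f\in E:\ \phi f\in E\text{ and }|\operatorname{supp}\phi f|\le n\text{ for all }\phi\in\mathbb G\}.$$

Each $C_n$ is invariant. Let $N$ be the least integer with $C_N\ne\{0\}$. For finite $B$, let $E_B$ be the finite-dimensional space of additive features supported in $B$.

For a single $\phi$, the functions in $\phi E_B$ depend on a fixed finite set of sites. So the condition imposed by $\phi$ defines a finite union of subspaces of $E_B$. Such unions are closed under finite intersections. They are algebraic sets, so they satisfy the descending chain condition. Therefore $C_n\cap E_B$ is a finite union of subspaces, and it is defined by the conditions for finitely many $\phi$.

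*Supports in $C_N$ have bounded diameter.* Suppose instead that $f_l\in C_N$ have supports of diameter tending to infinity. Translate each so that its support contains the origin. The supports have at most $N$ points. So along a subsequence they equal $B\cup B_l$, where $B$ is fixed and nonempty, and the nonempty sets $B_l$ leave every bounded set. Write $f_l=f_l'+f_l''$ accordingly.

Choose a finite set $\Phi\subset\mathbb G$ that defines $C_{N-1}\cap E_B$. By locality, for large $l$ and every $\phi\in\Phi$, the nonzero features $\phi f_l'$ and $\phi f_l''$ have disjoint supports. Their sum is additive and has at most $N$ sites. So $\phi f_l'$ is additive and has at most $N-1$ sites. Thus $0\ne f_l'\in C_{N-1}$, a contradiction. Let $\delta$ bound the diameters.

*Maximal subspaces.* Let $U\subset C_N$ be a subspace. A generic linear combination of two of its elements has the union of their supports as its support. So the support of $U$ has diameter at most $\delta$. In particular, every nonzero element of $C_N$ lies in a maximal subspace contained in $C_N$.

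A maximal subspace whose support contains $\omega$ lies in $C_N\cap E_B$, where $B$ is the ball of radius $\delta$ around $\omega$. It must be one of the finitely many subspaces making up that set. By translation, their number does not depend on $\omega$. The group permutes the maximal subspaces, and any one orbit is an effective index set. $\square$

### A.3 Proof of Proposition 3

We use two published results.

- *Separation lemma* (Neumann, 1976). If a group acts on a set with all orbits infinite, then for any finite subsets $I,J$, some element moves $I$ to a set disjoint from $J$.
- *Failure of do-calculus* (Tian and Pearl, 2002; Huang and Valtorta, 2006; Shpitser and Pearl, 2006). Let $A$ be the treatments and $Y$ the outcomes. Let $D$ consist of $Y$ and its observed ancestors in the graph with $A$ removed. Link two observed vertices if they share a hidden parent. If do-calculus does not identify the effect, there are a connected component $S$ of the links within $D$ and a set $F\supsetneq S$ of observed vertices with two properties. The links within $F$ connect it, and every vertex of $F$ has a directed path to $S$ within $F$.

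Translations act freely on $\Lambda$ with finitely many orbits. So i.i.d. fields indexed by $\Lambda$ are i.i.d. fields on $\Omega$ with a local action. We may use them as hidden variables or noise. Additive features are continuous and $\mu$ has full support, so the identities $\phi U_t=U_{\phi t}$ hold pointwise.

**Step 1: independent indices.** Define the distance between two indices as the distance between their supports. Write $t\equiv t'$ if the distance between $\phi t$ and $\phi t'$ is bounded over $\phi\in\mathbb G$. This is an invariant equivalence relation.

Let $\mathbb G_t$ be the stabilizer of $t$. Translations have finitely many orbits, so $\mathbb G$ is a finite union of sets $\mathbb Z^d\phi_i\mathbb G_t$. It follows that $t\equiv t'$ exactly when the orbit $\mathbb G_tt'$ is finite.

Say that distinct indices $t,t'$ *conflict* if $t\equiv t'$ and the supports of $U_{\phi t}$ and $U_{\phi t'}$ meet for some $\phi$. This relation is invariant. Up to translation, only finitely many pairs have overlapping supports. So conflicting indices are a bounded distance apart, and each index has boundedly many conflicts.

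Let $\Lambda_B$ be the set of indices whose supports meet a finite set $B\subset\Omega$. We claim that, for a finite set $M\subset\Lambda$ without conflicts:

(i) The spaces $U_t$, $t\in M$, are mutually independent under $\mu$.

(ii) The family $(U_t)_{t\in M\setminus\Lambda_B}$ is independent of the pair $\big(x_B,(U_t)_{t\in M\cap\Lambda_B}\big)$.

For (i), let $M_1$ be the part of $M$ in one equivalence class. Its supports are pairwise disjoint. The subgroup fixing every element of $M_1$ has finite index in $\mathbb G_t$ for $t\in M_1$. So all its orbits outside this class are infinite. By the separation lemma, some element fixes $M_1$ and moves the supports of $M\setminus M_1$ off those of $M_1$. This element preserves $\mu$, so the two families are independent. Induction on the number of classes proves (i).

For (ii), let $u$ and $u'$ be small sums of features from $M\cap\Lambda_B$ and $M\setminus\Lambda_B$, respectively. Tilting $\mu$ by an additive feature gives a product measure, and $u'$ has no terms in $B$. So for bounded $h(x_B)$,

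$$\frac{\mu(he^{u+u'})}{\mu(e^{u+u'})}=\frac{\mu(he^u)}{\mu(e^u)} .$$

By (i), this gives $\mu(he^{u}e^{u'})=\mu(he^u)\mu(e^{u'})$. Uniqueness of Laplace transforms proves (ii). Both claims extend to several independent channels.

**Step 2: writing and reading signs.** Let $(e_{t,j})_j$ be an orthonormal basis of $U_t$. For two independent channels $\mathbf y,\mathbf y'$, the sum $\sum_je_{t,j}(\mathbf y)e_{t,j}(\mathbf y')$ does not depend on the basis. It is centered and has positive variance. So it is positive with some probability $\pi\in(0,1)$, the same for all $t$. Let $f_t^\circ$ be the indicator of this event minus $\pi$, and let $g_t^\circ=\pi(1-\pi)/f_t^\circ$.

A *block* consists of four channels. On a block, set

$$f_t=f_t^\circ(\mathbf y^1,\mathbf y^2)f_t^\circ(\mathbf y^3,\mathbf y^4),\qquad g_t=g_t^\circ(\mathbf y^1,\mathbf y^2)g_t^\circ(\mathbf y^3,\mathbf y^4).$$

A finite set used as a subscript denotes a product, as in $f_I=\prod_{t\in I}f_t$. We have $\phi f_t=f_{\phi t}$ and $\phi g_t=g_{\phi t}$. With $c=\pi^2(1-\pi)^2$, we also have

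$$\mu^4(f_t)=0,\qquad |f_t|,|g_t|<1,\qquad f_tg_t=c,\qquad \mu^4(f_Ig_J)\ge0 .$$

The last quantity is nonnegative because it is a square.

Give the indices i.i.d. uniform labels. Let $M$ contain each index whose label exceeds those of all indices that conflict with it. This random set is invariant, finitely dependent and free of conflicts, and $\mathrm P(t\in M)>0$.

Given $M$ and signs $\mathbf b\in\{\pm1\}^\Lambda$, define a law on blocks by assigning to each bounded $h(y_B)$ the expectation

$$\mu^4\Big(h\prod_{t\in M\cap\Lambda_B}(1+b_tf_t)\Big).$$

By (i) and (ii), these are consistent probability laws as $B$ grows. Averaging over $M$ gives a kernel

$$W(h\mid\mathbf b)=\sum_{I\subset\Lambda\text{ finite}}\mathrm P(I\subset M)\,\mu^4(hf_I)\,b_I . \tag{4}$$

Terms with $I\not\subset\Lambda_B$ vanish by (i) and (ii). Equation (4) shows that $W$ is equivariant. The product formula shows that it has finite interference, and that each finite marginal has a density bounded above and away from zero relative to $\mu^4$.

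To *write* $\mathbf b$ is to draw a block $\mathbf y$ from $W(\cdot\mid\mathbf b)$. To *read* $\mathbf y$ is to draw conditionally independent signs $R_t$ with means $g_t(\mathbf y)$. These operations have two properties.

(W1) If $\mathbf b$ consists of i.i.d. uniform signs, then $\mathbf y\sim\mu^4$. The field $(b_tR_t)_t$ is independent of $\mathbf y$, and $\mathbb E[b_JR_J]=c^{|J|}\mathrm P(J\subset M)$.

Indeed, (4) and orthogonality of the $b_I$ give

$$\mathbb E[h(\mathbf y)b_JR_J]=\mathrm P(J\subset M)\,\mu^4(hg_Jf_J)=c^{|J|}\,\mathrm P(J\subset M)\,\mu^4(h).$$

(W2) We have $\mathbb E[R_J\mid\mathbf b]=\sum_Iq(J,I)b_I$, a finite sum with $q\ge0$ and $q(\{t\},\{t\})>0$.

This follows from (4) with $h=g_J$.

**Step 3: the two models.** Take $D,S,F$ from the failure criterion. The set $F$ meets $A$. Otherwise it would lie in $D$ and be connected there, which would force $F=S$.

For each $w\in F\setminus S$, choose a *first successor*: a child on a shortest directed path to $S$ within $F$. For each $w\in D\setminus Y$, choose a *second successor*: a child on a shortest directed path to $Y$ within $D$. Let $D'$ consist of $S$ and all vertices reached from it by second successors.

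Every observed variable has two blocks. Blocks not specified below are independent draws from $\mu^4$. Each hidden parent supplies independent fields of i.i.d. uniform signs, one for each pair of its children. Products of sign fields are taken entrywise.

*Model 1.* Choose a spanning tree of the links within $F$. For $v\in F$, let $\mathbf z^v$ be the product of the hidden sign fields on the tree edges at $v$. The product of all the $\mathbf z^v$ is one, and any $|F|-1$ of them are independent and uniform. Set

$$\mathbf b^v=\mathbf z^v\prod_{w:\ v\text{ is the first successor of }w}\mathbf R^w,$$

where $\mathbf R^w$ is a reading, made by $v$, of the first block of $w$. Each $v\in F\setminus S$ writes $\mathbf b^v$ in its first block.

*Model 2.* All first blocks are independent draws from $\mu^4$. Choose a spanning tree of the links within $S$. For $v\in S$, let $\mathbf b^v$ be the product of the hidden sign fields on its tree edges. One vertex $s_0\in S$ also multiplies by a private field $\mathbf N$. This field is a product of $|F\setminus S|$ independent copies of the field $(b_tR_t)_t$ in (W1).

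*Both models.* Each $v\in D'$ reads the second blocks of the vertices in $D'$ whose second successor it is. It multiplies these readings together, includes the factor $\mathbf b^v$ if $v\in S$, and writes the result in its second block.

All these mechanisms follow the graph, are equivariant, and have finite interference and positivity.

**Step 4: the observational laws agree.** In Model 1, go through $F\setminus S$ in causal order. Each $\mathbf z^w$ is uniform and independent of everything generated earlier. So the triples consisting of $\mathbf b^w$, the first block of $w$, and $\mathbf R^w$ are independent copies of the triple in (W1). The fields $\mathbf b^v$ for $v\in S\setminus\{s_0\}$ are uniform, and independent of each other and of these triples. Finally,

$$\prod_{v\in S}\mathbf b^v=\prod_{w\in F\setminus S}\mathbf b^w\mathbf R^w .$$

By (W1), the right side has the law of $\mathbf N$ and is independent of all the first blocks. So the first blocks and $(\mathbf b^v)_{v\in S}$ have the same joint law in both models. The second blocks are generated from $(\mathbf b^v)_{v\in S}$ by the same kernel.

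**Step 5: the effects differ.** Intervene on $A$, which is disjoint from $D'$. Fix $t$, and let $\psi$ be the product of $g_t$ over the second blocks of the vertices in $D'\cap Y$.

Each second block in $D'$ is read at most once. Apply (W2) backwards along the successor paths. This expresses $\mathbb E[\psi\mid(\mathbf b^v)_{v\in S}]$ as a finite combination of monomials $\prod_{v\in S}b^v_{I_v}$. The coefficients are nonnegative and are the same in both models. The coefficient of $\prod_{v\in S}b^v_t$ is at least $q(\{t\},\{t\})^{|D'|}>0$.

In Model 1, the intervention discards $\mathbf z^w$ for some $w\in F\cap A$. The remaining fields $\mathbf z^v$ are independent and uniform, and hence so are $(\mathbf b^v)_{v\in S}$. Only the constant monomial contributes to $\mathbb E\psi$.

In Model 2, a monomial has expectation $\mathbb E N_I\ge0$ if all the $I_v$ equal $I$, and zero otherwise. Moreover $\mathbb EN_t>0$ by (W1). So $\mathbb E\psi$ is strictly larger in Model 2, for every $\mathbf a_\star$.

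**Step 6: structural equations in the orthogonal case.** Identify $U_t$ with a space of finitely supported vectors. Let $P_t$ be the orthogonal projection onto it, applied to each channel. By (i), the spaces $U_t$ for $t\in M$ are orthogonal.

As noise, take the labels defining $M$, a standard Gaussian block $\boldsymbol\epsilon$, and independent vectors $\zeta_t^\pm\in U_t^4$. These vectors have densities $1\pm f_t$ relative to the standard Gaussian on $U_t^4$. The noise is i.i.d. and invariant. The map

$$\mathbf y=\boldsymbol\epsilon+\sum_{t\in M}\big(\zeta_t^{\,b_t}-P_t\boldsymbol\epsilon\big)$$

is equivariant, has finite range, and has law $W(\cdot\mid\mathbf b)$.

Readings are obtained by comparing $g_t$ with i.i.d. uniform noise on $[-1,1]$. The field $\mathbf N$ is obtained by writing and reading private blocks. So both models are structural. The uniform bounds on the marginal densities give Assumption 1. $\square$

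### A.4 Proof of Theorem 1

We need one elementary fact, here and in Appendix A.5.

**Lemma 1.** *Let $H(x,x')$ be square integrable under a product law, with both conditional means zero. Take independent copies $x_1,x_2,x_1',x_2'$. If the four variables $H(x_a,x_b')$ are jointly Gaussian, then $H=0$ almost surely.*

*Proof.* The four variables are centered and uncorrelated, hence independent. So

$$0=\mathbb E\prod_{a,b}H(x_a,x_b')=\mathbb E_{x_1,x_2}\Big[\big(\mathbb E_{x'}H(x_1,x')H(x_2,x')\big)^2\Big].$$

Viewing $H$ as an integral operator, this says that $HH^*=0$. Hence $H=0$. $\square$

**Part (a).** Under the standard Gaussian law with $T(x)=x$, the additive features are the finitely supported vectors. Apply Propositions 2 and 3.

**Part (b).** No vector with several channels is confined either, since any nonzero channel of it would be confined. Apply Proposition 1 with the coordinate functions as the $e_i$. Orthogonality gives $(\phi\xi)(\phi g)=\xi(g)$. We obtain the following principle, for any number of channels:

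> If a family of $r$-dependent laws with finite moments is preserved by $\mathbb G$, then every law in it is Gaussian.

Fix an observed variable $v$. By the principle, every $K^v(\cdot\mid\mathbf x)$ is Gaussian. Its mean $m(\mathbf x)$ is an equivariant function of finite range. Draw the parents independently as in Assumption 1.

*The covariance is constant.* The field $\mathbf x^v-m(\mathbf x)$ is invariant and finitely dependent, with finite moments. So it is Gaussian. Any finite linear combination of its entries is conditionally $\mathrm{Normal}(0,\sigma^2(\mathbf x))$. Comparing fourth moments gives $\mathbb E\sigma^4=(\mathbb E\sigma^2)^2$. So $\sigma^2$ is almost surely constant.

*The mean is additive.* Fix a parent $p$, and let $\mathbf x'$ denote the other parents. Set

$$H(\mathbf x^p,\mathbf x')=m-\mathbb E[m\mid\mathbf x^p]-\mathbb E[m\mid\mathbf x']+\mathbb Em .$$

The four fields $H(\mathbf x^p_a,\mathbf x_b')$, taken together, are invariant and finitely dependent. So they are jointly Gaussian, and Lemma 1 gives $H=0$. This holds for every parent. Therefore

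$$m=\mathbb Em+\sum_pm^v_p(\mathbf x^p),\qquad m_p^v=\mathbb E[m\mid\mathbf x^p]-\mathbb Em .$$

*Each term has the required form.* For an observed parent $p$, the principle makes $(\mathbf x^p,m_p^v(\mathbf x^p))$ jointly Gaussian. Each entry of $m_p^v$ is a function of finitely many coordinates and is jointly Gaussian with them. So it is almost surely linear in them. By translation equivariance, $m_p^v$ is a convolution. For a hidden variable $\mathbf u$, the principle makes the fields $m^v_u(\mathbf u)$, over all its children $v$, jointly Gaussian.

These identities each involve finitely many entries. By positivity, they also hold under the model's own law and under almost every intervention. Let $\boldsymbol\eta^v$ be the sum of the hidden contributions and the Gaussian residual. This gives (2).

In graph (1), $\boldsymbol\eta^{y^1}$ is independent of $\mathbf a$. By positivity, $\mathbb E[\mathbf y^1\mid\mathbf a]$ determines the filter $\beta$. The effect is the observational law of

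$$(\mathbf y^1-\beta*\mathbf a+\beta*\mathbf a_\star,\ \mathbf y^2),$$

so it is identified. Do-calculus does not identify it, since $\{\mathbf a,\mathbf y^1,\mathbf y^2\}$ and $\{\mathbf y^1,\mathbf y^2\}$ form a hedge in the sense of Shpitser and Pearl (2006). The class is not empty: it contains the structural models that apply a scalar linear Gaussian model to every coordinate. $\square$

### A.5 Proof of Theorem 2

Fix a regular model with observed state spaces in $\mathfrak X$.

**Step 1: invariant reference laws.** For hidden $v$, let $\mu_v$ be its law. We construct $\mu_v$ for observed $v$ in causal order. Let $\mu_{\mathrm{pa}}$ be the product of the reference laws of its parents. Write $P_\vartheta=\bigotimes_\omega\nu_{\vartheta_\omega}$.

For any parent values $\mathbf x_1,\dots,\mathbf x_n$ and convex weights $w_a$,

$$\phi\ \text{ maps }\ P_{\sum_aw_a\theta(\mathbf x_a)}\ \text{ to }\ P_{\sum_aw_a\theta(\phi\mathbf x_a)} . \tag{5}$$

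To see this, first suppose the $\mathbf x_a$ differ at finitely many sites. Then so do the $\phi\mathbf x_a$. The two laws in (5) are normalized weighted geometric means of equivalent laws $K^v(\cdot\mid\mathbf x_a)$ and $K^v(\cdot\mid\phi\mathbf x_a)$, respectively. Pushing forward by a bijection commutes with this operation. In general, testing (5) on a local function involves finitely many entries of the $\mathbf x_a$, so the first case applies.

Give a fixed $\mathbf x$ weight $s\in[0,1]$. Divide the remaining weight equally among independent samples from the invariant law $\mu_{\mathrm{pa}}$, and let their number grow. Put $\bar\theta=\mu_{\mathrm{pa}}(\theta_0)$, which lies in the open convex set $\Theta$. By the law of large numbers, (5) shows that the kernel $P_{s\theta(\mathbf x)+(1-s)\bar\theta}$ is equivariant.

At $s=0$, this says that $\mu_v=\nu_{\bar\theta}^{\otimes\Omega}$ is invariant. Replace $\nu$ by $\nu_{\bar\theta}$, and center $\theta$ and $T$. Write $T_i,\theta_i$ for their entries, with $i\in\Omega\times[m]$. Differentiating at $s=0$ shows that

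$$\Gamma^vg=\sum_i\langle g,T_i\rangle\,\theta_i$$

is an equivariant map from features of $v$ to features of its parents. This holds first for bounded $g$, and then for all features by $L^2$ approximation. The adjoint

$$\Gamma^{v*}h=\sum_i\langle h,\theta_i\rangle\,T_i$$

is also equivariant. It takes values in the additive features of $v$, and it increases the size of supports by at most a constant factor.

Suppose some observed variable has a confined feature whose orbit is additive. Then Propositions 2 and 3 give alternative (a). From now on, assume that no observed variable has one. We show that the model is linear Gaussian in features.

**Step 2: additivity across parents.** Fix a parent $p$ of $v$. Let $H_i$ be the doubly centered version of $\theta_i$ with respect to $\mathbf x^p$ and the other parents, as in Appendix A.4. For any constants $c_{ab}$, apply Proposition 1 with

$$e_i=T_i,\qquad \xi_i=\sum_{a,b}c_{ab}H_i(\mathbf x_a^p,\mathbf x_b').$$

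Its invariance hypothesis follows from the equivariance of $\Gamma^v$. By our assumption, every $\xi(g)$ is Gaussian. Lemma 1 then shows that the doubly centered version of $\Gamma^vg$ is zero. This holds for every parent, so

$$\Gamma^vg=\sum_p\beta^{vp}g,\qquad \beta^{vp}g=\mathbb E[\Gamma^vg\mid\mathbf x^p].$$

Each $\beta^{vp}$ is equivariant.

**Step 3: the features are jointly Gaussian.** For each variable $p$, define the invariant space

$$L_p=\operatorname{range}\Gamma^{p*}+\sum_{v\text{ child of }p}\operatorname{range}\beta^{vp},$$

omitting the first term if $p$ has no parents.

We apply Proposition 1 on the product of the state spaces of the parents and children of $p$, with independent reference laws. Draw $\mathbf x^p\sim\mu_p$. The pairs $(e_i,\xi_i)$ are

$$\big(\theta_i^p,\ T_i^p(\mathbf x^p)\big)\qquad\text{and}\qquad\big(T_i^v,\ \mathbb E[\theta_i^v\mid\mathbf x^p]\big)\ \text{ for each child }v .$$

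With these choices,

$$\xi(g)=\Gamma^{p*}\,\mathbb E[g\mid\text{parents of }p]+\sum_v\beta^{vp}\,\mathbb E[g\mid\mathbf x^v],$$

evaluated at $\mathbf x^p$. This map is equivariant, and its range is $L_p$.

If $L_p$ were not jointly Gaussian, we would obtain a confined feature $f=f_0+\sum_vf_v$ with $\xi(f)$ nonconstant. Here $f_0$ depends on the parents and $f_v$ on the child $v$. Each term is a conditional expectation of $f$. These conditional expectations commute with $\mathbb G$ and do not enlarge supports. So each term is zero or confined.

The orbit of $f_v$ is additive, so $f_v=0$ by assumption. Then $\Gamma^{p*}f_0\ne0$, and this is a confined feature of $p$ with additive orbit. That contradicts the assumption. So $L_p$ is jointly Gaussian.

**Step 4: the mechanisms.** Fix an observed $v$ and a finite set $B$. The centered random vector $(\theta_i)_{i\in B\times[m]}$ lies almost surely in the range of its covariance matrix. So for almost every $\mathbf x$ there is a feature $h$ with $\langle h,\theta_i\rangle=\theta_i(\mathbf x)$ for all these $i$.

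Put $\ell=\Gamma^{v*}h\in L_v$. It is Gaussian, so $e^\ell$ is integrable. Tilting $\mu_v$ by $\ell$ gives a product measure with the same marginal on $B$ as $K^v(\cdot\mid\mathbf x)$.

Tilting a jointly Gaussian family by one of its members preserves its covariances and shifts the mean of each $f$ by $\langle f,\ell\rangle$. For $f\in L_v$ supported in $B$, this shift is

$$\sum_{i\in B\times[m]}\langle f,T_i\rangle\,\theta_i(\mathbf x)=\sum_p(\beta^{vp}f)(\mathbf x^p).$$

Finally, the kernel depends on $\mathbf x$ only through the functions $\theta_\omega(\mathbf x)\cdot T$. These are determined by the values $(\Gamma^vT_i)(\mathbf x)$, which are sums of features in the spaces $L_p$. Both conditions of Definition 5 hold. So if (a) fails, every regular model satisfies (b). $\square$

### A.6 The examples in Section 2

By Proposition 2, it is enough to rule out an effective index set.

*Sequences.* Supports of bounded diameter that are preserved by all permutations must be single sites. The spaces $U_t$ would therefore be the coordinate axes. A matrix that is not a signed permutation does not permute them.

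*The filter.* The map $\phi$ commutes with translations, which have finitely many orbits on $\Lambda$. So some power $\phi^n$, $n\ge1$, composed with a translation would preserve a space $U_t$. It would then have a finitely supported complex eigenvector.

Take Fourier transforms. The $n$th power of the symbol of $\phi$ would have an eigenvalue $ce^{ik\alpha}$ at all but finitely many frequencies $\alpha$, for fixed $c$ and $k$. The symbol is $\operatorname{diag}(e^{i\alpha},1)$ times a rotation by $45^\circ$. Its eigenvalues are $e^{i(\alpha/2\pm\gamma(\alpha))}$, where

$$\cos\gamma(\alpha)=\frac{\cos(\alpha/2)}{\sqrt2}.$$

So $\gamma$ would be affine on some interval. By analyticity, $\cos(\alpha/2)/\sqrt2$ would then equal the cosine of an affine function for all $\alpha$. This is impossible, since it is nonconstant and has amplitude $1/\sqrt2$. $\square$
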